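\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Xs}{X^{\ast}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\Hr}{\mathcal{H}_{r}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence and divergence of singular value projection\\ for matrix completion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Singular value projection (SVP) and its stochastic variance reduced version (SVRG-ARM) converge under a restricted isometry condition. They are often applied to matrix completion, where this condition fails. We determine how many entries SVP needs to complete an ill-conditioned $n\times n$ matrix of rank $r$, incoherence $\mu$ and condition number $\kappa$. With the usual step size, $O(\kappa^{2}\mu rn+\mu^{2}r^{2}n\log^{2}n)$ random entries suffice, and SVRG-ARM converges linearly with batches of this size. The term $\kappa^{2}\mu rn$ is necessary for SVP up to a constant factor. Moreover, for every step size larger than $2$ there are incoherent matrices of rank two on which SVP diverges exponentially, even when one eighth of the entries are observed. This disproves the conjecture of Jain, Meka and Dhillon on the convergence of SVP for matrix completion.
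\end{abstract}

\section{Introduction}
Matrix completion is the instance of affine rank minimization behind collaborative filtering and image inpainting. An unknown matrix $\Xs\in\mathbb{R}^{n\times n}$ of rank $r$ is observed on a random set $\Omega$, which contains each entry independently with probability $p$. If $\PO$ keeps the entries in $\Omega$ and sets the others to zero, the problem reads
\begin{equation}\label{problem}
\min_{X}\ \text{rank}(X),\ \ \text{subj. to}\ \ \PO(X)=\PO(\Xs).
\end{equation}
We write $\sigma_{1}\geq\cdots\geq\sigma_{r}$ for the singular values of $\Xs$, $\kappa=\sigma_{1}/\sigma_{r}$ for its condition number, and $\mu$ for its incoherence (Definition \ref{incoherence}).

The convex approach to (\ref{problem}) minimizes the nuclear norm \cite{CR}. It succeeds with $O(\mu rn\log^{2}n)$ entries \cite{Chen}, and recent work lowers this to the optimal $O(\mu rn\log n)$ \cite{Hariri,Yan}. The condition number plays no role in these bounds. Optimal or nearly optimal sampling rates are now also known for nonconvex methods that admit new singular directions scale by scale \cite{CLY,OptNonconvex}.

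Greedy algorithms are simpler, since they keep $r$ directions from the start. The basic one is singular value projection (SVP), also called iterative hard thresholding:
\begin{equation}\label{svp}
X_{0}=0,\qquad X_{t+1}=\Hr\big(X_{t}-\eta\,\PO(X_{t}-\Xs)\big),
\end{equation}
where $\Hr$ gives a best approximation of rank at most $r$. Jain, Meka and Dhillon \cite{JMD} proved its linear convergence for measurements with the restricted isometry property (RIP); see \cite{TZhang} for sharp conditions. Entry sampling has no RIP, because it annihilates a rank one matrix supported on an unobserved entry. It was nevertheless conjectured in \cite{JMD} that, for fixed $\mu$, $r$ and $\delta\leq1/3$, SVP with $\eta=1/((1+\delta)p)$ converges to $\Xs$ with high probability once $np$ exceeds a large multiple of $\log n$. Jain and Netrapalli \cite{JN} obtained a guarantee free of $\kappa$ for a variant that raises the rank in stages and draws fresh samples. For (\ref{svp}) itself, Ding and Chen \cite{DC} proved convergence with $\eta=1/p$ when $np\gtrsim\kappa^{6}\mu^{4}r^{6}\log n$, and Wang and Wei \cite{WW} reduced the polynomial factors. These results leave open whether any dependence on $\kappa$ is needed.

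Stochastic versions of SVP replace the full gradient by a batch gradient \cite{NNW} or by a stochastic variance reduced gradient (SVRG) \cite{JZ,Li}. Our starting point is the algorithm SVRG-ARM of Han, Nie, Lu and Ng \cite{Han}, which contains SVP as a special case. Their analysis assumes RIP, while all of their experiments concern matrix completion, including natural images with rapidly decaying spectra. It is therefore natural to ask whether the convergence theorem survives in that setting.

We show that the answer is decided by the condition number. Theorem \ref{thm:upper} proves that SVP with $\eta=1/p$ converges linearly when
\begin{equation}\label{rate}
np\geq C\min\big\{\kappa^{2}\mu r+\mu^{2}r^{2}\log^{2}n,\ \ \kappa^{2}\mu r\log n+\mu^{2}r^{2}\big\},
\end{equation}
and that SVRG-ARM does so when each batch is sampled at this rate. No fresh samples, trimming or special initialization are used. Theorem \ref{thm:lower} proves that SVP can fail when $np\leq c\kappa^{2}\mu r$. Hence, for $r\geq2$, $\mu$ above an absolute constant and $\kappa^{2}\geq\mu r\log^{2}n$, \emph{the sample complexity of SVP has exact order $\min\{\kappa^{2}\mu rn,n^{2}\}$}. Theorem \ref{thm:gauss} shows that failure also occurs for typical ill-conditioned matrices with Gaussian factors. Theorem \ref{thm:diverge} shows that exponential divergence occurs at every step size above $2$. In particular, the conjecture of \cite{JMD} is false.

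The convergence proof uses leave-one-out sequences, as in \cite{DC,MWCC}, and a spectral bound from \cite{BJ}. We compare the sequences through a variational inequality for $\Hr$, which costs no factor of $\kappa$. The lower bounds start from the fact, noted in \cite{KMO} for rows with unusually many samples, that a heavy row creates a spurious singular vector. The main work is to show that the iteration never recovers from it. For this we use an energy of two consecutive iterates, analogous to that of symmetric threshold networks \cite{Goles}, and a second potential that tracks the heavy row.

\begin{center}
\begin{tabular}{p{135mm}}
\hline
Algorithm 1~~SVRG-ARM \cite{Han} for matrix completion problem\\
\hline
{\bf Input}: $r$, $\eta$, $\ell$, batches $\Omega_{1},\ldots,\Omega_{J}$, observations $\PO(\Xs)$\\
{\bf Output}: the snapshots $\widetilde{X}_{k}=X_{k\ell}$\\
{\bf Initialize}: $X_{0}=0$\\
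{\bf for} $k=0,1,\ldots$ {\bf do}\\
\qquad $\widetilde{X}_{k}=X_{k\ell}$\\
\qquad {\bf for} $t=k\ell,\ldots,(k+1)\ell-1$ {\bf do}\\
\qquad\qquad Choose $j_{t}\in\{1,\ldots,J\}$\\
\qquad\qquad $W_{t}=X_{t}-\eta\big(J\mathcal{P}_{\Omega_{j_{t}}}(X_{t}-\widetilde{X}_{k})+\PO(\widetilde{X}_{k}-\Xs)\big)$\\
\qquad\qquad $X_{t+1}=\Hr(W_{t})$\\
\qquad {\bf end for}\\
{\bf end for}\\
\hline
\end{tabular}
\end{center}

\section{SVRG algorithm for matrix completion problem}
Algorithm 1 minimizes $\frac12\|\PO(X-\Xs)\|_{F}^{2}$ subject to $\text{rank}(X)\leq r$. Each observed entry is assigned, independently and uniformly, to one of $J$ batches. Thus every batch is a Bernoulli sample of rate $q=p/J$. The indices $j_{t}$ may be deterministic or random, provided that they are independent of the samples. Ties in $\Hr$ are broken by a fixed measurable rule. If $\ell=1$ or $J=1$, Algorithm 1 is exactly SVP. In our normalization, the step sizes in the linear convergence theorem of \cite{Han} lie near $1/p$.

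Put $\Omega_{0}=\Omega$, $p_{0}=p$ and $p_{j}=q$ for $j\geq1$. Define the self-adjoint operators
\[
\D_{j}=\mathcal{I}-p_{j}^{-1}\mathcal{P}_{\Omega_{j}},\qquad \D=\D_{0}.
\]
Let $E_{t}=X_{t}-\Xs$, and let $\bar t=\ell\lfloor t/\ell\rfloor$ be the time of the current snapshot. For $\eta=1/p$ the update becomes
\begin{equation}\label{update}
W_{t}=\Xs+\D_{j_{t}}E_{t}-\D_{j_{t}}E_{\bar t}+\D_{0}E_{\bar t}.
\end{equation}

We denote by $\|A\|$, $\|A\|_{\ast}$, $\|A\|_{2,\infty}$ and $\|A\|_{\max}$ the spectral norm, the nuclear norm, the largest Euclidean norm of a row, and the largest absolute entry. The letter $C$ denotes absolute constants that may change from line to line. If $X=\Hr(W)$ and $R=W-X$, we use repeatedly that
\begin{equation}\label{orth}
X^{T}R=0,\qquad XR^{T}=0,\qquad \|R\|=\sigma_{r+1}(W)\leq\sigma_{r}(X).
\end{equation}

\section{Linear convergence analysis without restricted isometry}
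This section proves that (\ref{rate}) is sufficient. We begin with the concentration estimates and three deterministic lemmas.

\begin{definition}\label{incoherence}
(Incoherence \cite{CR}). A matrix $\Xs$ of rank $r$, with compact singular value decomposition $U\Sigma V^{T}$, is $\mu$-incoherent if $\|U\|_{2,\infty}^{2}\leq\mu r/n$ and $\|V\|_{2,\infty}^{2}\leq\mu r/n$.
\end{definition}

Fix such a matrix, and let $\mathcal{P}_{T}$ be the orthogonal projection onto $T=\{UY^{T}+ZV^{T}\}$. For a parameter $\lambda\in\{1,\log n\}$, set
\begin{equation}\label{params}
\nu=\sqrt{\frac{\lambda\mu r}{n}},\qquad
\tau=\sigma_{1}\sqrt{\frac{\mu r\log n}{\lambda nq}},\qquad
\delta=\max\Big\{\frac{\tau}{\sigma_{r}},\ \nu\sqrt{\frac{\log n}{q}},\ \nu^{2}\sqrt{\frac{n}{q}}\Big\}.
\end{equation}
Throughout this section $\delta$ is assumed to be below a sufficiently small absolute constant. Let $\Lambda_{j,i}$ and $\Lambda'_{j,i}$ be the diagonal zero-one matrices that mark the positions of $\Omega_{j}$ in row $i$ and in column $i$, respectively. We use the norms
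\begin{align*}
\|A\|_{\nu}&=\max\big\{\|A\|,\ \nu^{-1}\|A\|_{2,\infty},\ \nu^{-1}\|A^{T}\|_{2,\infty}\big\},\\
\|A\|_{\Omega}&=\max_{j,i}\ \max\big\{\|A\|,\ p_{j}^{-1/2}\|A\Lambda_{j,i}\|,\ p_{j}^{-1/2}\|\Lambda'_{j,i}A\|\big\}.
\end{align*}
By the bound of Bandeira and van Handel \cite{BvH} for matrices with independent bounded entries, every fixed $A$ satisfies, with probability at least $1-n^{-30}$,
\begin{equation}\label{bvh}
\|\D_{j}A\|\leq C\Big(\frac{\|A\|_{2,\infty}+\|A^{T}\|_{2,\infty}}{\sqrt{p_{j}}}+\frac{\sqrt{\log n}}{p_{j}}\|A\|_{\max}\Big).
\end{equation}
This bound needs no assumption on $\delta$.

\begin{lemma}\label{lem:conc}
Fix $j$, $i$, a matrix $A$, and an $n\times r$ matrix $\widehat V$ with orthonormal columns. Each of the following statements holds with probability at least $1-n^{-20}$.
\begin{enumerate}
\item[(a)] $\|\mathcal{P}_{T}\D_{j}\mathcal{P}_{T}\|\leq C\delta$, $\|\D_{j}\Xs\|\leq C\tau$, and $\|\D_{j}(YZ^{T})\|\leq C\delta\nu^{-2}\|Y\|_{2,\infty}\|Z\|_{2,\infty}$ for all $Y,Z$.
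\item[(b)] $\|A\Lambda_{j,i}\|\leq2\sqrt{p_{j}}\,\|A\|_{\nu}$.
\item[(c)] $\|e_{i}^{T}(\D_{j}\Xs)\widehat V\|\leq C\tau(\nu+\|\widehat V\|_{2,\infty})$ and
$\|e_{i}^{T}(\D_{j}A)\widehat V\|\leq C\delta(\|A\|_{\nu}+\nu^{-2}\|A\|_{\max})\|\widehat V\|_{2,\infty}$.
\end{enumerate}
The same holds with rows and columns interchanged.
\end{lemma}
\begin{proof}
(a) By \cite[Theorem 4.1]{CR}, $\|\mathcal{P}_{T}\D_{j}\mathcal{P}_{T}\|\leq C\sqrt{\mu r\log n/(np_{j})}\leq C\delta$. The rows and columns of $\Xs$ have norm at most $\sigma_{1}\sqrt{\mu r/n}$, and $\|\Xs\|_{\max}\leq\sigma_{1}\mu r/n$. Thus (\ref{bvh}) gives the second bound. It also gives $\|\Gamma\|\leq C\sqrt{n/q}\leq C\delta\nu^{-2}$ for $\Gamma=\D_{j}(\mathbf{1}\mathbf{1}^{T})$. Let $y_{k},z_{k}$ be the columns of $Y,Z$, and let $\circ$ denote the entrywise product. For unit vectors $x,x'$, the Cauchy--Schwarz inequality gives, as in \cite{BJ},
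\[
x^{T}\D_{j}(YZ^{T})x'=\sum_{k}(x\circ y_{k})^{T}\Gamma(x'\circ z_{k})\leq\|\Gamma\|\,\|Y\|_{2,\infty}\|Z\|_{2,\infty}.
\]

(b) The matrix $A\Lambda_{j,i}A^{T}$ has mean $p_{j}AA^{T}$. It is a sum of independent positive semidefinite matrices of norm at most $\nu^{2}\|A\|_{\nu}^{2}$. By the matrix Bernstein inequality \cite{Tropp}, its deviation from the mean is at most $C(\sqrt{p_{j}\nu^{2}\log n}+\nu^{2}\log n)\|A\|_{\nu}^{2}\leq C\delta p_{j}\|A\|_{\nu}^{2}$.

(c) Let $\zeta_{l}$ be independent centered vectors with $\|\zeta_{l}\|\leq B$. Put $w_{1}=\sum\mathbb{E}\|\zeta_{l}\|^{2}$ and $w_{2}=\|\sum\mathbb{E}\zeta_{l}\zeta_{l}^{T}\|\leq w_{1}$. Talagrand's inequality \cite{Talagrand} gives
\[
\Big\|\sum_{l}\zeta_{l}\Big\|\leq C\big(\sqrt{w_{1}}+\sqrt{w_{2}\log n}+B\log n\big)
\]
with probability at least $1-n^{-30}$. For $\zeta_{l}=(\D_{j}A)_{il}\widehat V^{T}e_{l}$ we have
\[
w_{1}\leq q^{-1}\|A\|_{2,\infty}^{2}\|\widehat V\|_{2,\infty}^{2},\qquad
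w_{2}\leq q^{-1}\|A\|_{\max}^{2},\qquad
B=q^{-1}\|A\|_{\max}\|\widehat V\|_{2,\infty}.
\]
When $A=\Xs$, the three terms are at most $\tau\|\widehat V\|_{2,\infty}$, $\tau\nu$ and $\delta\tau\|\widehat V\|_{2,\infty}$. For general $A$ we use $w_{2}\leq w_{1}$.
\end{proof}

\begin{lemma}\label{lem:frames}
Let $X=\Xs+E$ have rank at most $r$, with $\|E\|\leq\sigma_{r}/4$. Then $X$ has rank $r$, and any orthonormal bases of its column and row spaces have the form
\begin{equation}\label{frames}
\widehat U=(U+EV\Sigma^{-1})\Theta_{1},\qquad \widehat V=(V+E^{T}U\Sigma^{-1})\Theta_{2},\qquad \|\Theta_{1}\|,\|\Theta_{2}\|\leq2.
\end{equation}
In particular, their rows have norm at most $2\nu(1+\|E\|_{\nu}/\sigma_{r})$. If also $\|E\|_{\nu}\leq\sigma_{r}$ and Lemma \ref{lem:conc}(a) holds, then
\begin{equation}\label{flat}
\|E\|_{\max}\leq9\nu^{2}\|E\|_{\nu},\qquad \|\D_{j}E\|\leq C\delta\|E\|_{\nu}.
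\end{equation}
\end{lemma}
\begin{proof}
The matrix $XV\Sigma^{-1}=U+EV\Sigma^{-1}$ has smallest singular value at least $3/4$, so its columns span the column space of $X$. Together with the transposed statement, this proves (\ref{frames}). Next, write
\[
E=\widehat U(E^{T}\widehat U)^{T}+\big((I-\widehat U\widehat U^{T})EV\big)V^{T}.
\]
If $\|E\|_{\nu}\leq\sigma_{r}$, the rows of the four factors have norm at most $4\nu$, $\nu\|E\|_{\nu}$, $5\nu\|E\|_{\nu}$ and $\nu$. This gives (\ref{flat}).
\end{proof}

Let $X,X'$ have rank $r$. If $\widehat U$ is an orthonormal basis of the column space of $X$, and $\widehat V'$ is one of the row space of $X'$, then
\begin{equation}\label{difference}
X-X'=\widehat UY^{T}+Z\widehat V'^{T},\qquad \|Y\|_{F},\|Z\|_{F}\leq\|X-X'\|_{F},
\end{equation}
with $Y=(X-X')^{T}\widehat U$ and $Z=(I-\widehat U\widehat U^{T})(X-X')\widehat V'$. The next lemma replaces RIP on such differences.

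\begin{lemma}\label{lem:bilinear}
Suppose that Lemma \ref{lem:conc}(a) holds. Let $A_{1},\ldots,A_{4}$ have rank $r$ and satisfy $\|A_{k}-\Xs\|\leq\sigma_{r}/4$. Suppose that $\|A_{k}-\Xs\|_{\Omega}/\sigma_{r}$ is at most $\omega\leq1$ for $k=1,2$, and at most $\omega'$ for $k=3,4$. Then
\[
|\ip{\D_{j}(A_{1}-A_{2})}{A_{3}-A_{4}}|\leq C(\delta+\omega+\omega')\|A_{1}-A_{2}\|_{F}\|A_{3}-A_{4}\|_{F}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=A_{1}-A_{2}$. Substituting (\ref{frames}) into (\ref{difference}) gives $\Delta=\Delta_{0}+\Delta_{1}$, where $\Delta_{0}\in T$, $\|\Delta_{0}\|_{F}\leq4\|\Delta\|_{F}$, and
\[
\Delta_{1}=(A_{1}-\Xs)V\Sigma^{-1}\Theta_{1}Y^{T}+Z\Theta_{2}^{T}\Sigma^{-1}U^{T}(A_{2}-\Xs).
\]
Put $[A]=\|A\|_{F}+p_{j}^{-1/2}\|\mathcal{P}_{\Omega_{j}}A\|_{F}$. We estimate the first term of $\Delta_{1}$ column by column and the second row by row. The definition of $\|\cdot\|_{\Omega}$ gives $[\Delta_{1}]\leq8\omega\|\Delta\|_{F}$, and Lemma \ref{lem:conc}(a) gives $[\Delta_{0}]\leq C\|\Delta\|_{F}$. Split $A_{3}-A_{4}$ in the same way. The pairing of the two parts in $T$ is bounded by Lemma \ref{lem:conc}(a). For the other three pairings we use $|\ip{\D_{j}A}{A'}|\leq[A][A']$ and $\omega\omega'\leq\omega'$.
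\end{proof}

\begin{lemma}\label{lem:proj}
Let $\|W-\Xs\|,\|W'-\Xs\|\leq\sigma_{r}/8$, and let $X=\Hr(W)$, $X'=\Hr(W')$. Then $\|X-\Xs\|\leq2\|W-\Xs\|$ and
\[
\|X-X'\|_{F}^{2}\leq2\ip{W-W'}{X-X'}.
\]
\end{lemma}
\begin{proof}
Let $R=W-X$, $R'=W'-X'$ and $\Delta=X-X'$. Weyl's inequality gives $\|R\|\leq\|W-\Xs\|$, which proves the first claim, and $\sigma_{r}(X')\geq7\sigma_{r}/8$. Write $X'=X'X'^{\dagger}X'$, where $\dagger$ denotes the pseudoinverse. By (\ref{orth}),
\[
\ip{R}{X'}=\ip{R}{\Delta X'^{\dagger}\Delta}\leq\|R\|\,\|X'^{\dagger}\|\,\|\Delta\|_{F}^{2}\leq\tfrac17\|\Delta\|_{F}^{2}.
\]
The same bound holds for $\ip{R'}{X}$. Finally, $\|\Delta\|_{F}^{2}=\ip{W-W'}{\Delta}+\ip{R}{X'}+\ip{R'}{X}$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_{0}$ with the following property. Let $n\geq3$, let $\Xs$ be $\mu$-incoherent of rank $r$, and assume that $q=p/J$ satisfies
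\begin{equation}\label{assumption}
nq\geq C_{0}\min\big\{\kappa^{2}\mu r+\mu^{2}r^{2}\log^{2}n,\ \ \kappa^{2}\mu r\log n+\mu^{2}r^{2}\big\}.
\end{equation}
Then, with probability at least $1-n^{-10}$, Algorithm 1 with $\eta=1/p$ and $1\leq\ell\leq n^{2}$ satisfies
\[
\|\widetilde X_{k}-\Xs\|_{F}\leq2^{-k}\sqrt{r}\,\sigma_{r}\leq2^{-k}\|\Xs\|_{F}\qquad\text{for all }k\geq1.
\]
\end{theorem}
\begin{proof}
Take $\lambda=\log n$ if the first expression in (\ref{assumption}) is the smaller one, and $\lambda=1$ otherwise. Then $\delta^{2}\leq1/C_{0}$. We condition on the indices $j_{t}$ and put $t_{0}=\ell\lceil4\log_{2}n\rceil$.

\emph{Step 1: auxiliary sequences.} For each row or column $\alpha$, define $W_{t}^{\alpha}$, $X_{t}^{\alpha}$ and $E_{t}^{\alpha}$ by running (\ref{update}) from zero, with the line $\alpha$ of the output of every $\D_{j}$ replaced by zeros. We also allow $\alpha=\emptyset$, which denotes the original sequence, and we write $\alpha=(i)$ for row $i$.

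The sequence with index $(i)$ is independent of the samples in row $i$. We may therefore apply Lemma \ref{lem:conc}(b),(c) in that row, with $A=E_{s}^{(i)}$ and with $\widehat V$ formed by $r$ leading right singular vectors of $W_{t}^{(i)}$. We do this for all $s,t\leq t_{0}$ and all $j$ and $i$, and likewise for columns. Since $J\leq n$, all these estimates and Lemma \ref{lem:conc}(a) hold together with probability at least $1-n^{-10}$. We work on this event.

For $1\leq t\leq t_{0}$, let
\[
b_{t}=\max_{\alpha}\ \max\big\{\|E_{t}^{\alpha}\|,\ \nu^{-1}\|X_{t}-X_{t}^{\alpha}\|_{F}\big\}.
\]
Row $i$ of $W_{t-1}^{(i)}$ equals row $i$ of $\Xs$. If $\Pi$ projects onto the row space of $X_{t}^{(i)}$, then $X_{t}^{(i)}=W_{t-1}^{(i)}\Pi$, and hence
\[
e_{i}^{T}E_{t}^{(i)}=-e_{i}^{T}\Xs(I-\Pi)=e_{i}^{T}UU^{T}E_{t}^{(i)}(I-\Pi).
\]
This row has norm at most $\nu b_{t}$. Any two of the sequences differ at time $t$ by at most $2\nu b_{t}$ in Frobenius norm, and the same argument applies to columns. This proves the first of the bounds
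\begin{equation}\label{norms}
\|E_{t}^{\alpha}\|_{\nu}\leq3b_{t},\qquad \|E_{t}^{\alpha}\|_{\Omega}\leq8b_{t}.
\end{equation}
The second follows from $\|E_{t}^{\alpha}\Lambda_{j,i}\|\leq\|E_{t}^{(i)}\Lambda_{j,i}\|+2\nu b_{t}$, its analogue for columns, Lemma \ref{lem:conc}(b), and $\nu\leq\sqrt{q}$.

\emph{Step 2: $b_{t}\leq K\tau$ for $1\leq t\leq t_{0}$.} The absolute constant $K\geq1$ is chosen below, and the constants $C$ do not depend on it. We take $C_{0}$ so large that $K^{2}\delta$ is small. Let $0\leq t<t_{0}$, and suppose that $b_{s}\leq K\tau$ for $1\leq s\leq t$. Using Lemma \ref{lem:conc}(a) for $s=0$, and (\ref{flat}) and (\ref{norms}) for $s\geq1$, we get
\begin{equation}\label{noise}
\|\D_{j}E_{s}^{\alpha}\|\leq C\tau\qquad\text{for all }j,\ \alpha\text{ and }0\leq s\leq t.
\end{equation}
Replacing a line by zeros does not increase the spectral norm. Thus $\|W_{t}^{\alpha}-\Xs\|\leq C\tau\leq\sigma_{r}/8$, and Lemma \ref{lem:proj} gives $\|E_{t+1}^{\alpha}\|\leq C\tau$.

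Let $\Delta=X_{t+1}-X_{t+1}^{(i)}$. Summing over the three terms of (\ref{update}), we have
\[
W_{t}-W_{t}^{(i)}=\sum\pm\D_{j}\big(X_{s}-X_{s}^{(i)}\big)+e_{i}g^{T},\qquad g^{T}=\sum\pm e_{i}^{T}\D_{j}E_{s}^{(i)}.
\]
The terms of the first sum with $s=0$ vanish. By Lemma \ref{lem:bilinear} and (\ref{norms}), the inner product of this sum with $\Delta$ is at most
\[
C(K\delta+b_{t+1}/\sigma_{r})\,K\nu\tau\,\|\Delta\|_{F}.
\]
For the remaining term we apply (\ref{difference}), with $\widehat U$ taken from $X_{t+1}$ and $\widehat V'$ from $X_{t+1}^{(i)}$. We have $\|g\|\leq C\tau$ by (\ref{noise}), and $\|\widehat V'^{T}g\|\leq C\tau(\nu+\|\widehat V'\|_{2,\infty})$ by Lemma \ref{lem:conc}(c) and (\ref{flat}). Lemma \ref{lem:frames} now gives
\[
\ip{e_{i}g^{T}}{\Delta}\leq\big(\|\widehat U\|_{2,\infty}\|g\|+\|\widehat V'^{T}g\|\big)\|\Delta\|_{F}\leq C\nu\tau(1+b_{t+1}/\sigma_{r})\|\Delta\|_{F}.
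\]
Columns are treated by transposition. Combining these estimates with Lemma \ref{lem:proj} and $\tau\leq\delta\sigma_{r}$, we obtain
\[
b_{t+1}\leq C_{1}\tau+C_{1}K^{2}\delta\tau+C_{1}K\delta\,b_{t+1}
\]
for an absolute constant $C_{1}\geq1$. With $K=4C_{1}$ and $K^{2}\delta\leq1$, this implies $b_{t+1}\leq K\tau$.

\emph{Step 3: contraction.} Step 2 gives $\|E_{\ell}\|_{F}\leq\sqrt{2r}K\tau\leq\sqrt{r}\sigma_{r}/2$, which is the claim for $k=1$. For $\ell\leq t<t_{0}$, we apply Lemma \ref{lem:proj} with $W'=\Xs$, and Lemma \ref{lem:bilinear} with $A_{2}=A_{4}=\Xs$. The result is
\begin{equation}\label{contract}
\|E_{t+1}\|_{F}\leq CK\delta\big(\|E_{t}\|_{F}+2\|E_{\bar t}\|_{F}\big)\leq\tfrac16\big(\|E_{t}\|_{F}+2\|E_{\bar t}\|_{F}\big).
\end{equation}
By induction within each inner loop, $\|E_{t+1}\|_{F}\leq\frac12\|E_{\bar t}\|_{F}$.

For $t\geq t_{0}$ we continue the induction from $\|E_{t}\|_{F}\leq\|E_{\bar t}\|_{F}\leq n^{-7/2}\sigma_{r}$. Since $1/q\leq n$, (\ref{update}) gives $\|W_{t}-\Xs\|_{F}\leq3n^{-5/2}\sigma_{r}$. Also $\|A\|_{\Omega}\leq\sqrt{n}\|A\|$ for every $A$, and $\delta\geq n^{-1/2}$. Hence $E_{\bar t}$, $E_{t}$ and $E_{t+1}$ all have $\Omega$-norm at most $6\delta\sigma_{r}$. So (\ref{contract}) holds at these times as well, and the theorem follows.
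\end{proof}

\section{Sample complexity analysis}
We now show that the term $\kappa^{2}\mu r$ cannot be removed. In this section $X_{t}$ is the SVP sequence (\ref{svp}), and $r\geq2$. We allow $\text{rank}(\Xs)<r$, in which case $\sigma_{r}=0$. The first lemma lets us rule out convergence by examining finitely many iterations.

\begin{lemma}\label{lem:energy}
For any constant step size $\eta>0$, define
\[
\mathcal{E}(X,Y)=\tfrac12\|X-Y\|_{F}^{2}+\eta\ip{\PO(X-\Xs)}{\PO(Y-\Xs)}.
\]
Then $\mathcal{E}(X_{t},X_{t+1})$ is nonincreasing in $t$. If it is negative for some $t$, the sequence $X_{t}$ does not converge.
\end{lemma}
\begin{proof}
Put $G_{t}=W_{t}-\Xs=E_{t}-\eta\PO(E_{t})$. Expanding the square gives
\begin{equation}\label{energy}
\mathcal{E}(X_{t},Y)=\tfrac12\|E_{t}\|_{F}^{2}+\tfrac12\|Y-\Xs\|_{F}^{2}-\ip{G_{t}}{Y-\Xs}
=\tfrac12\big(\|E_{t}\|_{F}^{2}-\|G_{t}\|_{F}^{2}+\|Y-W_{t}\|_{F}^{2}\big).
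\end{equation}
Thus $X_{t+1}$ minimizes $\mathcal{E}(X_{t},\cdot)$ over matrices of rank at most $r$. Since $\mathcal{E}$ is symmetric,
\[
\mathcal{E}(X_{t+1},X_{t+2})\leq\mathcal{E}(X_{t+1},X_{t})=\mathcal{E}(X_{t},X_{t+1}).
\]
If $X_{t}\to X$, these values tend to $\mathcal{E}(X,X)\geq0$.
\end{proof}

The next lemma says that SVP fails when the sampling noise is much larger than $\sigma_{r}$ and is generated mainly by a small part of $\Xs$.

\begin{lemma}\label{lem:criterion}
Let $\eta=1/p$ and $g=\|\D\Xs\|>0$. Suppose that $\Xs=M'+M''$ and
\begin{equation}\label{criterion}
\sigma_{r}\leq g/10,\qquad \sqrt{2r}\,\|\D M''\|\leq g/5,\qquad \|M'\|_{\ast}\leq g/8.
\end{equation}
Then $X_{t}$ does not converge. Moreover,
\begin{equation}\label{consequences}
\|E_{1}\|_{F}\geq0.45g,\qquad -\ip{\D M'}{E_{1}}\geq\tfrac12g\|E_{1}\|_{F},\qquad \inf_{t\geq1}\|E_{t}\|_{F}\geq\tfrac p2\|\D E_{1}\|>0.
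\end{equation}
\end{lemma}
\begin{proof}
Here $G_{t}=\D E_{t}$. Suppose that $\|G_{t}\|\geq10\sigma_{r}$, and compare $X_{t+1}$ with $Y=\mathcal{H}_{r-1}(\Xs)+\mathcal{H}_{1}(G_{t})$ in (\ref{energy}). This gives
\begin{equation}\label{compare}
\tfrac12\|E_{t+1}\|_{F}^{2}-\ip{G_{t}}{E_{t+1}}\leq\tfrac12(\|G_{t}\|+\sigma_{r})^{2}-\|G_{t}\|^{2}+\sigma_{r}\|G_{t}\|\leq-\tfrac14\|G_{t}\|^{2}.
\end{equation}
At $t=0$ we have $G_{0}=-\D\Xs$, so
\[
-\ip{\D\Xs}{E_{1}}\geq\tfrac12\|E_{1}\|_{F}^{2}+\tfrac14g^{2}\geq g\|E_{1}\|_{F}/\sqrt2.
\]
Since $\text{rank}(E_{1})\leq2r$, the contribution of $M''$ is at most $g\|E_{1}\|_{F}/5$. This proves the second inequality in (\ref{consequences}). For the first, write $G_{0}=E_{1}+R$. By (\ref{orth}), $\|R\|\leq\sigma_{r}(X_{1})\leq\sigma_{r}+\|E_{1}\|$, and hence $g\leq\sigma_{r}+2\|E_{1}\|$.

As $\D$ is self-adjoint, the second inequality gives $\|M'\|_{\ast}\|G_{1}\|\geq\frac12g\|E_{1}\|_{F}$. Therefore $\|G_{1}\|\geq4\|E_{1}\|_{F}\geq g\geq10\sigma_{r}$. We can apply (\ref{compare}) at $t=1$ and obtain
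\[
\mathcal{E}(X_{1},X_{2})\leq\tfrac12\|E_{1}\|_{F}^{2}-\tfrac14\|G_{1}\|^{2}\leq-\tfrac18\|G_{1}\|^{2}<0.
\]
By Lemma \ref{lem:energy}, the sequence does not converge. For every $t\geq1$, that lemma and (\ref{energy}) also give $-\frac12\|G_{t}\|_{F}^{2}\leq-\frac18\|G_{1}\|^{2}$. The last claim follows because $\|G_{t}\|_{F}\leq\|E_{t}\|_{F}/p$.
\end{proof}

We next define the matrix used for the lower bounds. Let $4\leq\mu\leq n/r$ and $\sqrt r\leq\kappa\leq\infty$. Let $v,v_{2},\ldots,v_{r}$ be the first $r$ vectors of the orthonormal discrete cosine basis of $\mathbb{R}^{n}$. Let $u,u_{2},\ldots,u_{r}$ be those of $\mathbb{R}^{n-1}$, each preceded by a zero coordinate. Thus $v=\mathbf{1}/\sqrt n$, and all coordinates of these vectors have absolute value at most $\sqrt{2/(n-1)}$. With $\beta=\sqrt{\mu r/n}$, put
\begin{equation}\label{instance}
\Xs=M_{0}+M_{1}+M_{2},\qquad M_{0}=uv^{T},\quad M_{1}=\beta e_{1}v^{T},\quad M_{2}=\frac{\sqrt{1+\beta^{2}}}{\kappa}\sum_{k=2}^{r}u_{k}v_{k}^{T}.
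\end{equation}
For finite $\kappa$, this matrix is $\mu$-incoherent and has rank $r$, condition number $\kappa$, and $1\leq\sigma_{1}\leq\sqrt2$. For $\kappa=\infty$ it has rank one. It does not depend on $\Omega$. Let $\Q$ be the projection onto the observed entries of the first row, and set
\[
N=\Q(\Xs)=\PO(M_{1}),\qquad s_{0}=\|N\|_{F}.
\]

\begin{lemma}\label{lem:instance}
There is an absolute constant $C_{2}$ such that the following holds with probability at least $1-n^{-10}$ whenever $np\geq C_{2}r\log n$. The first row has between $np/2$ and $2np$ observed entries, and
\begin{equation}\label{event}
\beta\sqrt{p/2}\leq s_{0}\leq\beta\sqrt{2p},\qquad \|\D M_{0}\|+\|\D M_{2}\|\leq C/\sqrt{np}.
\end{equation}
\end{lemma}
\begin{proof}
The statements about the first row follow from the Chernoff bound. Since $\kappa\geq\sqrt r$, the rows and columns of $M_{0}$ and $M_{2}$ have norm at most $C/\sqrt n$, and their entries are at most $C\sqrt r/n$ in absolute value. Now apply (\ref{bvh}).
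\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $\mu_{0},c_{0}>0$ with the following property. Let $\Xs$ be given by (\ref{instance}) with $\mu\geq\mu_{0}$, and let
\[
C_{2}r\log n\leq np\leq c_{0}\min\{\kappa^{2}\mu r,\ n\}.
\]
Then, with probability at least $1-n^{-10}$, SVP with $\eta=1/p$ does not converge, and
\[
\|X_{t}-\Xs\|_{F}\geq\frac{\sigma_{1}}{40}\sqrt{\frac{\mu r}{np}}\geq\sigma_{r}\qquad\text{for all }t\geq1.
\]
\end{theorem}
\begin{proof}
Assume (\ref{event}). Take $M'=M_{1}$ and $M''=M_{0}+M_{2}$, and put $h=s_{0}/p\geq\beta/\sqrt{2p}$. Then
\[
\|M'\|_{\ast}=\beta\leq\sqrt{2c_{0}}\,h,\qquad \sqrt{2r}\,\|\D M''\|\leq Ch/\sqrt\mu,\qquad \sigma_{r}\leq\sqrt2/\kappa\leq2\sqrt{c_{0}}\,h.
\]
Choose $\mu_{0}$ and $c_{0}\leq1/1600$ so that all three quantities are at most $h/20$. Since $\D M'=M'-N/p$ and $\|N/p\|=h$, we have $|g-h|\leq h/10$. Hence (\ref{criterion}) holds.

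The second inequality in (\ref{consequences}) gives $h\|\Q E_{1}\|_{F}+\beta\|E_{1}\|_{F}\geq0.45h\|E_{1}\|_{F}$. With the first inequality, this yields $\|\Q E_{1}\|_{F}\geq0.4\|E_{1}\|_{F}\geq0.16h$. The spectral norm of $\D E_{1}$ is at least the norm of its first row, so $\|\D E_{1}\|\geq0.16(1/p-1)h$. The third inequality now gives $\|E_{t}\|_{F}\geq h/20$, which implies the stated bound.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} match up to absolute constants when $\mu\geq\mu_{0}$ and $\kappa^{2}\geq\mu r\log^{2}n$. The failure is due to the algorithm, since nuclear norm minimization recovers the same matrix once $np\geq C\mu r\log^{2}n$ \cite{Chen}.

The heavy row in (\ref{instance}) was inserted by hand, but random matrices have such rows too. The next theorem concerns products of Gaussian factors. The case $w_{1}=\cdots=w_{r-1}=1$, $w_{r}=0$ is the synthetic model of \cite{Han} with the rank overestimated by one.

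\begin{theorem}\label{thm:gauss}
For each fixed $r\geq2$ there is $c_{r}>0$ with the following property. Let $\log^{2}n\leq np\leq n^{c_{r}}$, and let
\[
\Xs=n^{-1}A\,\mathrm{diag}(w_{1},\ldots,w_{r})B^{T},\qquad 1=w_{1}\geq\cdots\geq w_{r}\geq0,\qquad w_{r}\leq1/\sqrt{np},
\]
where $A,B\in\mathbb{R}^{n\times r}$ have independent standard Gaussian entries. Then, with probability tending to one as $n\to\infty$, SVP with $\eta=1/p$ does not converge, and $\inf_{t}\|X_{t}-\Xs\|_{F}>0$.
\end{theorem}
\begin{proof}
Put $d=np$. Every estimate below holds with probability tending to one. The singular values of $A$ and $B$ lie in $[\sqrt n/2,2\sqrt n]$, so $\sigma_{r}\leq4/\sqrt d$. Some row $i$ has $|A_{i1}|\geq\sqrt{\log n}$. The corresponding row $x$ of $\Xs$ satisfies
\[
\|x\|^{2}\geq\frac{\log n}{4n},\qquad \frac{\|x\|_{\infty}^{2}}{\|x\|^{2}}\leq\frac{4\|B\|_{2,\infty}^{2}}{n}\leq\frac{Cr\log n}{n}.
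\]
Given $A$ and $B$, the squared norm of the observed part of $x$ has mean $p\|x\|^{2}$ and relative variance at most $Cr\log n/d=o(1)$. By Chebyshev's inequality,
\[
g=\|\D\Xs\|\geq(1/p-1)\sqrt{p/2}\,\|x\|\geq\tfrac14\sqrt{\log n/d}.
\]
In particular, $\sigma_{r}\leq g/10$.

For $0<a<1$, let $A''$ and $B''$ be obtained by setting to zero all rows of squared norm larger than $a\log n$. Let $M''=n^{-1}A''\mathrm{diag}(w)B''^{T}$ and $M'=\Xs-M''$. The rows and columns of $M''$ have norm at most $2\sqrt{a\log n/n}$, and $\|M''\|_{\max}\leq a\log n/n$. By (\ref{bvh}) and $d\geq\log^{2}n$, we have $\|\D M''\|\leq C\sqrt{a\log n/d}$. We fix $a=a(r)$ so that $\sqrt{2r}\|\D M''\|\leq g/5$.

Finally, the tail of the chi-squared distribution gives $\mathbb{E}\|A-A''\|_{F}^{2}=O(n^{1-a/4})$, and the same holds for $B$. By Markov's inequality,
\[
\|M'\|_{\ast}\leq n^{-1}\big(\|A-A''\|_{F}\|B\|_{F}+\|A\|_{F}\|B-B''\|_{F}\big)\leq n^{-a/10}.
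\]
With $c_{r}=a/5$, this is at most $g/8$ for large $n$. Lemma \ref{lem:criterion} completes the proof.
\end{proof}

\section{Step size analysis}
One might hope to restore convergence by taking $\eta$ to be a small fraction of $1/p$. We show that this does not work. On the matrix (\ref{instance}), the projection keeps the first row almost unchanged, so the error on its observed entries is multiplied by about $1-\eta$ at each step. We must control the accumulated effect of infinitely many projections.

Fix $0<\gamma\leq1$ and $p\leq1/8$. We allow the step size in (\ref{svp}) to depend on $t$, and also on the data, subject to
\begin{equation}\label{steps}
\text{either}\quad\eta_{t}=\eta\geq2+\gamma\ \text{ for all }t,\qquad\text{or}\quad2+\gamma\leq\eta_{t}\leq2/p-2\ \text{ for all }t.
\end{equation}
Define
\[
\rho_{t}=\eta_{t}-1,\qquad s_{t}=s_{0}\prod_{k<t}\rho_{k},\qquad a_{t}=1-\prod_{k<t}(1-p\eta_{k}),\qquad \theta_{t}=(1+\gamma)^{-t}.
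\]
Here $s_{t}$ predicts the error in the first row, and $a_{t}M_{0}$ predicts the other rows. Note that
\begin{equation}\label{slower}
\max\{1,|1-p\eta_{t}|\}\leq\rho_{t}/(1+\gamma).
\end{equation}

\begin{lemma}\label{lem:scalar}
Assume (\ref{steps}). Given $\xi_{0}>0$, define
\begin{equation}\label{xi}
x_{t}=\frac{|a_{t+1}|}{\xi_{t}s_{t+1}},\qquad
\xi_{t+1}=\xi_{t}\Big(1+\frac{137}{\gamma}\theta_{t}+4096\min\{x_{t},x_{t}^{-1}\}^{2}\Big)^{1/2},
\end{equation}
where the minimum is zero if $x_{t}=0$. Then $\xi_{t}\leq K_{\gamma}\xi_{0}$ for all $t$, where $K_{\gamma}$ depends only on $\gamma$.
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{ratio}
|a_{t+2}|/s_{t+2}\leq(1-\gamma/4)\,|a_{t}|/s_{t}\qquad\text{for }t\geq4/\gamma.
\end{equation}
For a constant step size, $a_{t}=1-z^{t}$ with $z=1-p\eta$, and
\[
|1-z^{t+2}|\leq(1+2/t)\max\{1,z^{2}\}\,|1-z^{t}|.
\]
This is immediate when $z^{t}<0$. Otherwise it follows from Cauchy's mean value theorem between $|z|$ and $1$. Together with (\ref{slower}), it gives (\ref{ratio}).

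In the second case of (\ref{steps}), $|1-a_{t}|\leq(1-2p)^{t}\leq1/(1+2pt)$, so $|1-a_{t}|\leq|a_{t}|/(2pt)$. Since $a_{t+1}=a_{t}+p\eta_{t}(1-a_{t})$ and $\eta_{t}\leq2\rho_{t}$, we get
\[
|a_{t+1}|\leq(1+\rho_{t}/t)|a_{t}|\leq(1-\gamma/4)\rho_{t}|a_{t}|\qquad\text{for }t\geq4/\gamma.
\]
This again gives (\ref{ratio}).

As $\xi_{t}$ is increasing, $x_{t+2}\leq(1-\gamma/4)x_{t}$ for $t\geq4/\gamma$. Along each parity class, the terms $\min\{x_{t},x_{t}^{-1}\}^{2}$ with $t\geq4/\gamma$ are therefore dominated by two geometric series, one for $x_{t}>1$ and one for $x_{t}\leq1$. Hence $\sum_{t}\min\{x_{t},x_{t}^{-1}\}^{2}\leq C/\gamma$. Since also $\sum_{t}\theta_{t}\leq2/\gamma$, the product of the factors in (\ref{xi}) is bounded in terms of $\gamma$.
\end{proof}

\begin{theorem}\label{thm:diverge}
For each $0<\gamma\leq1$ there are $\mu_{\gamma},c_{\gamma}>0$ with the following property. Let $r\geq2$, let $\Xs$ be given by (\ref{instance}) with $\mu\geq\mu_{\gamma}$, and let
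\[
C_{2}r\log n\leq np\leq\min\{c_{\gamma}\kappa^{2}\mu,\ n/8\}.
\]
Then, with probability at least $1-n^{-10}$, simultaneously for all step sizes satisfying (\ref{steps}) and all $t\geq0$, the SVP iterates satisfy
\[
\|X_{t}-\Xs\|_{F}\geq\|\PO(X_{t}-\Xs)\|_{F}\geq\frac13\sqrt{\frac{\mu rp}{n}}\ \prod_{k<t}(\eta_{k}-1).
\]
\end{theorem}
\begin{proof}
We work on the event of Lemma \ref{lem:instance}. The rest of the argument is deterministic.

\emph{Step 1: decomposition.} Write $X_{t}=a_{t}M_{0}+Y_{t}+Z_{t}$, where $Y_{t}=\Q(X_{t})$ and so $\Q(Z_{t})=0$. With $\mathcal{S}_{t}=\mathcal{I}-\eta_{t}\PO$, direct substitution gives
\[
W_{t}=B_{t}+\mathcal{S}_{t}Z_{t}+F_{t},\qquad B_{t}=a_{t+1}M_{0}+\widehat Y_{t},
\]
where
\[
\widehat Y_{t}=N-\rho_{t}(Y_{t}-N),\qquad F_{t}=-p\eta_{t}(1-a_{t})\D M_{0}+\eta_{t}\PO(M_{2}).
\]
The matrix $B_{t}$ has rank at most two, and the first row of $F_{t}$ is zero.

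Let $\xi_{0}=\gamma^{2}/(200K_{\gamma})$ and define $\xi_{t}$ by (\ref{xi}), so that $\xi_{0}\leq\xi_{t}\leq\gamma^{2}/200$. Put $\varphi=p\|\D M_{0}\|+\|\PO(M_{2})\|$. By (\ref{event}),
\begin{equation}\label{phi}
\frac{2\sqrt{2r}\,\varphi}{s_{0}}\leq C\Big(\frac{1}{\sqrt\mu}+\sqrt{\frac{np}{\kappa^{2}\mu}}\Big)\leq\xi_{0}
\end{equation}
for a suitable choice of $\mu_{\gamma}$ and $c_{\gamma}$. From (\ref{slower}) and $\eta_{t}\leq2\rho_{t}$ we obtain
\begin{equation}\label{forcing}
\sqrt{2r}\,\|F_{t}\|\leq\xi_{0}\theta_{t}s_{t+1}.
\end{equation}
We prove by induction that
\begin{equation}\label{potential}
\Phi_{t}:=\|Z_{t}\|_{F}^{2}+\big(s_{t}^{2}-\|Y_{t}-N\|_{F}^{2}\big)_{+}\leq\xi_{t}^{2}s_{t}^{2}.
\end{equation}
This implies $\|\Q(X_{t}-\Xs)\|_{F}=\|Y_{t}-N\|_{F}\geq s_{t}/2$, and the theorem then follows from (\ref{event}). We have $\Phi_{0}=0$. Assume (\ref{potential}) at time $t$, and put
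\[
b=\xi_{t}s_{t+1},\qquad R=W_{t}-X_{t+1},\qquad \Delta=X_{t+1}-B_{t}=\mathcal{S}_{t}Z_{t}+F_{t}-R.
\]
Let $y$, $z$ and $w$ be the first rows of $\widehat Y_{t}$, $Z_{t}$ and $R$, written as column vectors.

\emph{Step 2: estimates for the projection.} We have $\|\mathcal{S}_{t}Z_{t}\|_{F}\leq b$ and $\sqrt{2r}\|F_{t}\|\leq\theta_{t}b$. Since $\text{rank}(B_{t})\leq r$, the optimality of $X_{t+1}$ gives $\|\Delta\|_{F}^{2}\leq2\ip{\Delta}{\mathcal{S}_{t}Z_{t}+F_{t}}$. Using $\text{rank}(\Delta)\leq2r$ for the first bound and Weyl's inequality for the second, we get
\[
\|\Delta\|_{F}\leq4b,\qquad \|R\|\leq2b.
\]
Also $\|y\|\geq(1-\xi_{t})s_{t+1}-s_{0}\geq\gamma s_{t+1}/4$. The vector $y$ has at most $2np\leq n/4$ nonzero coordinates, so $|\ip{y}{v}|\leq\|y\|/2$.

Let $\Pi_{L}$ and $\Pi_{R}$ project onto the orthogonal complements of the column and row spaces of
\[
X_{t+1}=a_{t+1}uv^{T}+e_{1}y^{T}+\Delta.
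\]
Apply the identity $\Pi_{L}X_{t+1}=0$ to unit vectors in $\text{span}\{v,y\}$ that are orthogonal to $v$ and to $y$, respectively. Use also $u^{T}X_{t+1}\Pi_{R}=0$ and $u^{T}e_{1}=0$. This gives
\[
\omega:=\|\Pi_{L}e_{1}\|\leq\frac{8b}{\|y\|}\leq\frac{32\xi_{t}}{\gamma},\qquad |a_{t+1}|\,\|\Pi_{L}u\|\leq8b,\qquad |a_{t+1}|\,\|\Pi_{R}v\|\leq4b.
\]
In particular, $\omega^{2}\leq\gamma/24$. Since $R=\Pi_{L}R\Pi_{R}$, we have $\|w\|\leq\omega\|R\|$ and
\begin{equation}\label{cross1}
2|\ip{a_{t+1}M_{0}}{R}|\leq2\|R\|\,b\min\{x_{t},32x_{t}^{-1}\}\leq\tfrac14\|R\|^{2}+4096\,b^{2}\min\{x_{t},x_{t}^{-1}\}^{2}.
\end{equation}
By (\ref{orth}), the first row $y+z-w$ of $X_{t+1}$ is orthogonal to $w$. Hence $\ip{\widehat Y_{t}}{R}=\|w\|^{2}-\ip{z}{w}$, and
\begin{equation}\label{cross2}
4|\ip{\widehat Y_{t}}{R}|\leq\Big(4+\frac2\gamma\Big)\omega^{2}\|R\|^{2}+2\gamma\|z\|^{2}\leq\tfrac14\|R\|^{2}+2\gamma\|z\|^{2}.
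\end{equation}
Finally, $s_{0}\leq\theta_{t}s_{t+1}$ gives
\begin{equation}\label{cross3}
2|\ip{N}{R}|\leq2s_{0}\omega\|R\|\leq128\,\theta_{t}b^{2}/\gamma.
\end{equation}

\emph{Step 3: the induction step.} Since $\ip{\Delta}{R}=-\ip{B_{t}}{R}$, expanding $\|\mathcal{S}_{t}Z_{t}\|_{F}^{2}=\|\Delta+R-F_{t}\|_{F}^{2}$ yields
\[
\|\Delta\|_{F}^{2}=\|\mathcal{S}_{t}Z_{t}\|_{F}^{2}-\|R-F_{t}\|_{F}^{2}+2\ip{\Delta}{F_{t}}+2\ip{B_{t}}{R}.
\]
The row $z$ is supported outside $\Omega$, where $\mathcal{S}_{t}$ is the identity. As $\rho_{t}^{2}-1\geq2\gamma$, this gives $\|\mathcal{S}_{t}Z_{t}\|_{F}^{2}\leq\rho_{t}^{2}\|Z_{t}\|_{F}^{2}-2\gamma\|z\|^{2}$. Moreover, $\|R-F_{t}\|_{F}^{2}\geq\frac12\|R\|^{2}-\|F_{t}\|^{2}$, and (\ref{forcing}) gives $\|F_{t}\|^{2}+2\ip{\Delta}{F_{t}}\leq9\theta_{t}b^{2}$. Since $Z_{t+1}=\Delta-\Q(\Delta)$, we conclude that
\[
\|Z_{t+1}\|_{F}^{2}\leq\rho_{t}^{2}\|Z_{t}\|_{F}^{2}-2\gamma\|z\|^{2}-\tfrac12\|R\|^{2}+9\theta_{t}b^{2}+2|\ip{a_{t+1}M_{0}}{R}|+2|\ip{\widehat Y_{t}}{R}|.
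\]
On the other hand, $Y_{t+1}=\widehat Y_{t}-\Q(R)$ gives
\[
\|Y_{t+1}-N\|_{F}^{2}\geq\rho_{t}^{2}\|Y_{t}-N\|_{F}^{2}-2|\ip{\widehat Y_{t}}{R}|-2|\ip{N}{R}|.
\]
We insert both estimates in the definition of $\Phi_{t+1}$ and apply (\ref{cross1})--(\ref{cross3}). The terms containing $\|R\|^{2}$ and $\|z\|^{2}$ cancel, and we are left with
\[
\Phi_{t+1}\leq\rho_{t}^{2}\Phi_{t}+b^{2}\Big(\frac{137}{\gamma}\theta_{t}+4096\min\{x_{t},x_{t}^{-1}\}^{2}\Big)\leq\xi_{t+1}^{2}s_{t+1}^{2}.
\]
This completes the induction.
\end{proof}

To see that the conjecture of \cite{JMD} fails, take $\gamma=1$, $r=2$, $\kappa=n$, and a sufficiently large absolute constant $\mu$. Every coordinate of the two left and two right singular vectors of (\ref{instance}) is then $O(n^{-1/2})$. For $p\leq1/8$, the conjectured step size is at least $3/(4p)\geq6$. Hence, for large $n$ and every $p$ between $2C_{2}\log n/n$ and $1/8$, SVP diverges exponentially with probability at least $1-n^{-10}$.

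The threshold $2$ cannot be lowered, and steps below it are slow. Keep the assumptions of Theorem \ref{thm:diverge} on $\Xs$ and $p$, and suppose that $np\geq\mu r$ and $0<\eta_{t}\leq2$. Then $\mathcal{S}_{t}$ is nonexpansive. The map $W\mapsto\|\Hr(W)\|_{F}$ is a norm, so (\ref{event}) and (\ref{phi}) give
\[
\|X_{t+1}\|_{F}\leq\|X_{t}\|_{F}+2\big(p+s_{0}+\sqrt r\,\varphi\big)\leq\|X_{t}\|_{F}+8p.
\]
Thus there is no exponential growth, but $\|X_{t}-\Xs\|_{F}\geq1/2$ for all $t\leq1/(16p)$.

Variance reduction does not remove the initial growth. Consider Algorithm 1 with any $J$ and $\ell$, and with $j_{1}$ chosen uniformly. Its first iterate is that of SVP, and the average of $W_{1}$ over $j_{1}$ is the corresponding SVP matrix. Apply Jensen's inequality to the same norm and use $\|\Xs\|_{F}\leq2$. On the event of Theorem \ref{thm:diverge}, for $\eta\geq2+\gamma$,
\[
\mathbb{E}_{j_{1}}\|X_{2}-\Xs\|_{F}\geq\tfrac13\sqrt{\mu rp/n}\,(\eta-1)^{2}-4.
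\]
For $\eta$ of order $1/p$ and $p=o(n^{-1/3})$, the right side tends to infinity. Taking $\ell=2$ shows that, for any number of batches, the contraction in expectation stated in \cite{Han} under RIP does not extend to all incoherent matrices.

\section{Conclusion}
SVP and SVRG-ARM converge linearly for matrix completion once the sample, or each batch, has size of order $\kappa^{2}\mu rn+\mu^{2}r^{2}n\log^{2}n$. For SVP the first term is necessary, and ill-conditioned incoherent matrices cause divergence at every step size above $2$. This gives a reason for the staged or scale-by-scale rank selection used in \cite{JN,CLY,OptNonconvex}. Three questions are not settled here. We do not know whether the term $\mu^{2}r^{2}$ can be removed. For $J\geq2$ and $\ell\geq2$, our negative result concerns only the second iterate. Finally, Theorem \ref{thm:diverge} does not cover rules that mix long steps with steps of size at most $2$, as normalized iterative hard thresholding \cite{TW} and the Barzilai--Borwein rule in the experiments of \cite{Han} may do.

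\end{document}
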